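\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\En}{\operatorname{Em}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\bbR}{\mathbb{R}}

\title{A short proof that the unary formulation\\
for the floor layout problem is ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The floor layout problem (FLP) asks for a non-overlapping placement of
rectangular boxes of variable shape on a rectangular floor. Huchette, Dey, and
Vielma showed that their unary mixed-integer formulation for two boxes is
ideal, through a long case analysis of active constraints. This work gives a
direct proof that needs no such analysis. For each order of the boxes we place
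a wall between them, and we then rescale each box to fit on its side. This
writes any point of the relaxation as an explicit convex combination of four
feasible layouts. With one additional argument, the construction also shows
that the refined unary formulation is ideal under the same hypothesis.
\end{abstract}

\section{Introduction}

In the floor layout problem (FLP), one chooses positions and side lengths for a
collection of boxes so that they fit on a given floor without overlapping. Two
boxes can avoid each other in four ways, and mixed-integer programming (MIP)
formulations record the choice with $0/1$ variables. A formulation is
\emph{ideal} if these variables are integral at every extreme point of its
linear programming (LP) relaxation.

The main theorem of \citet[Theorem~5.1]{HDV} states that their \emph{unary
formulation} for two boxes is valid, and that it is ideal if, in each
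direction, the two minimum side lengths sum to less than the length of the
floor. This work makes two contributions.

\begin{enumerate}
\item \textbf{A short proof for the unary formulation:} We prove the full
theorem, and allow equality in its hypothesis. The proof consists of choosing a
number between two lower and two upper bounds, and then dividing a length
proportionally. It uses no enumeration of active constraints, no rank
computations, and no external results.

\item \textbf{An application to the refined unary formulation:}
\citet[Conjecture~1]{HDV} conjectured that a second formulation is also ideal.
We prove this, for variable side lengths and under the same hypothesis, by
adding an exchange argument. The first contribution does not depend on this
one.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier proofs and the origins of our tools,
and Section~\ref{sec:def} fixes notation. Section~\ref{sec:walls} presents the
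construction in one direction, and Section~\ref{sec:pair} applies it to the two
formulations. Section~\ref{sec:conclusion} concludes. Complete proofs are in
the appendices; those in Appendices~\ref{app:walls} and~\ref{app:unary} make up
the whole proof of the main theorem.

\section{Literature review}\label{sec:lit}

The unary formulation strengthens a model of \citet{Meller}, and was derived
within the embedding framework of \citet{VielmaEmb}. The original proof that it
is ideal \citep[Appendix~B]{HDV} first considers a system of thirteen
inequalities for a single direction. It excludes fractional extreme points of
that system in six cases, several of which split further, and then joins the
two directions by counting active constraints in three more cases. We keep from
that proof the idea of treating one direction at a time.

The closest later work is by \citet{FH24}, who study boxes with fixed side
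lengths and with clearances. For the unary formulation they give an adaptation
of the case analysis above, as well as a computer-aided proof. They also
confirm the conjecture on the refined unary formulation in their setting, by
computer. See \citet{FH26} for a later version; our comparison is based on the
2024 text. Here the side lengths are variables, as in \citet{HDV}, and we do
not treat clearances.

Our tools are classical. Splitting a point into one piece per branch of a
disjunction is the basis of the extended formulations of \citet{Balas} and
\citet{JL}. Separating lines are a familiar way to model non-overlap; see, for
example, \citet{Peralta}. Our choice of such a line is one back-substitution
step of Fourier--Motzkin elimination. Our rescaling step is the standard fact
that an average of homothetic convex sets is again homothetic to them, which
\citet[Proposition~2]{VielmaCayley} uses to build ideal formulations. We need
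it only for triangles, and verify it directly. What we add is the observation
that the inequalities of the unary formulation are just those needed to choose
the separating lines, after which the two boxes can be handled independently.

\section{Preliminaries: Notation and the pairwise embedding}\label{sec:def}

The floor is $[0,L^x]\times[0,L^y]$, and the two boxes are indexed by $i$ and
$j$. Throughout, $(p,q)$ ranges over the two orders $(i,j)$ and $(j,i)$. In
direction $s\in\{x,y\}$, box $p$ has center $c^s_p$, side length $\ell^s_p$,
and a given minimum side length $lb^s_p>0$. We work with the endpoints
\[
  a^s_p=c^s_p-\tfrac12\ell^s_p,\qquad b^s_p=c^s_p+\tfrac12\ell^s_p .
\]
This invertible linear change of the continuous variables affects neither
validity nor idealness.

When the direction is fixed we drop the superscript $s$, and write
$X=(a_i,b_i,a_j,b_j)$. Define
\begin{align*}
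  I_0&=\{X\in\bbR^4:\ a_p\ge0,\ \ b_p\le L,\ \ b_p-a_p\ge lb_p
       \ \text{ for } p\in\{i,j\}\},\\
  I_{pq}&=\{X\in I_0:\ b_p\le a_q\}.
\end{align*}
We call the elements of $K=\{0,ij,ji\}$ \emph{states}. In state $pq$, box $p$
precedes box $q$, while state $0$ imposes no order.

A layout is a pair $(X^x,X^y)\in I^x_0\times I^y_0$. Let $E$ be the set of
triples $(X^x,X^y,u)$ in which $(X^x,X^y)$ is a layout,
$u=(u^x_{ij},u^x_{ji},u^y_{ij},u^y_{ji})$ is one of the four standard unit
vectors, and $X^s\in I^s_{pq}$ when $u^s_{pq}=1$. This is the embedding denoted
$\En(Q^{lb},D^4,U^4)$ by \citet{HDV}.

\section{Decomposing fractional points: Walls and rooms}\label{sec:walls}

In a single direction, the unary formulation imposes the following
inequalities for both orders $(p,q)$:
\begin{subequations}\label{eq:one}
\begin{align}
  a_q&\ge lb_p\,u_{pq},\label{eq:left}\\
  b_p&\le L-lb_q\,u_{pq},\label{eq:right}\\
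  b_p&\le a_q+L(1-u_{pq}),\label{eq:order}\\
  b_p-a_p&\ge lb_p.\label{eq:length}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:walls}
Suppose that $lb_i+lb_j\le L$. Let $u_0,u_{ij},u_{ji}\ge0$ sum to one, and let
$X$ satisfy \eqref{eq:one}. Then $X=\sum_{k\in K}u_kX_k$ for some points
$X_k\in I_k$.
\end{lemma}

The proof is in Appendix~\ref{app:walls}. In state $pq$ we put a \emph{wall} at
a position $t_{pq}$, and give box $p$ the \emph{room} $[0,t_{pq}]$ and box $q$
the room $[t_{pq},L]$. In state $0$, both boxes get the room $[0,L]$.
Inequalities \eqref{eq:left}--\eqref{eq:order} let us choose the walls so that
each box lies in the $u$-weighted average of its three rooms. We then copy the
box into each room, scaling its two margins in proportion to the spare length
of that room.

As an illustration, take $L=10$, $lb_i=lb_j=2$, and $u_{ij}=u_0=\frac12$, with
box $i$ at $[3,8]$ and box $j$ at $[3,5]$. The wall $t_{ij}=6$ gives the
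average rooms $[0,8]$ and $[3,10]$, which contain the respective boxes. The
construction returns the intervals $[2,6]$ and $[6,8]$ in state $ij$, and
$[4,10]$ and $[0,2]$ in state $0$.

\section{Ideal MIP formulations for pairwise layouts}\label{sec:pair}

\subsection{Unary formulation}

Applying Lemma~\ref{lem:walls} once in each direction gives the main theorem.
It is Theorem~5.1 of \citet{HDV}, with the strict inequality in the hypothesis
relaxed.

\begin{theorem}\label{thm:unary}
The solutions of the system
\begin{equation}\label{eq:unary}
  \eqref{eq:one}\text{ in both directions},\qquad
  u^x_{ij}+u^x_{ji}+u^y_{ij}+u^y_{ji}=1,\qquad u\in\{0,1\}^4
\end{equation}
are exactly the points of $E$. When $lb^s_i+lb^s_j\le L^s$ for $s=x$ and $s=y$,
its LP relaxation equals $\conv(E)$, and so the formulation is ideal.
\end{theorem}

\subsection{Refined unary formulation}\label{sec:refined}

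In the refined embedding $E'=\En(Q^{lb},D^8,C^8)$ of \citet{HDV}, each
direction has its own state, and state $0$ requires the two intervals to meet.
Put
\[
  J_0=\{X\in I_0:\ a_j\le b_i,\ a_i\le b_j\},\qquad J_{pq}=I_{pq}.
\]
Encode the states $0$, $ij$, $ji$ by $(u_{ij},u_{ji})=(0,0)$, $(1,0)$, $(0,1)$,
respectively. Then $E'$ consists of the triples $(X^x,X^y,u)$ for which $u$
encodes a pair of states $(k,m)\ne(0,0)$ with $X^x\in J^x_k$ and
$X^y\in J^y_m$. The refined unary formulation, with its binary variables
renamed from $z$ to $u$, is
\begin{subequations}\label{eq:refined}
\begin{align}
  &\eqref{eq:one}\text{ in both directions},\qquad u\in\{0,1\}^4,\\
  &u^x_{ij}+u^x_{ji}\le1,\qquad u^y_{ij}+u^y_{ji}\le1,\qquad
   u^x_{ij}+u^x_{ji}+u^y_{ij}+u^y_{ji}\ge1,\label{eq:codes}\\
  &a^s_q-b^s_p\le L^su^s_{pq}-(lb^s_i+lb^s_j)(u^s_{ij}+u^s_{ji})
   \qquad\text{for all $s$ and $(p,q)$}.\label{eq:gap}
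\end{align}
\end{subequations}

\begin{theorem}\label{thm:refined}
The solutions of \eqref{eq:refined} are exactly the points of $E'$. When
$lb^s_i+lb^s_j\le L^s$ for $s=x$ and $s=y$, its LP relaxation equals
$\conv(E')$, and so the formulation is ideal.
\end{theorem}

The hypothesis cannot be dropped from either theorem. Take $L^x=3$, $L^y=4$,
and all minimum side lengths equal to $2$. Then $u^x_{ij}=0$ at every integral
solution. However, both relaxations contain the point with box $i$ at
$[0,2]\times[0,2]$, box $j$ at $[1,3]\times[2,4]$, and
$u=(\frac12,0,\frac12,0)$. Since they are polytopes, both must have a
fractional extreme point.

\section{Conclusion}\label{sec:conclusion}

We have shown that the unary formulation for two boxes is ideal by decomposing
the points of its relaxation explicitly. The proof also accounts for each
ingredient of the theorem. A wall has two lower and two upper bounds, and the
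four comparisons between them are the two tightened floor constraints, the
big-$M$ constraint, and the hypothesis that the boxes fit side by side.

\appendix

\section{Proof of Lemma~\ref{lem:walls}}\label{app:walls}

\begin{proof}
\emph{Choosing the walls.} For each order $(p,q)$ we have
\[
  \max\{\,lb_p\,u_{pq},\ \ b_p-L(1-u_{pq})\,\}
  \ \le\ \min\{\,(L-lb_q)\,u_{pq},\ \ a_q\,\}.
\]
Indeed, the first term on the left is at most the two terms on the right by the
hypothesis and \eqref{eq:left}, and the second by \eqref{eq:right} and
\eqref{eq:order}. Pick a number between the two sides. It can be written as
$u_{pq}t_{pq}$ with $lb_p\le t_{pq}\le L-lb_q$. (If $u_{pq}=0$, the number is
$0$ and any such $t_{pq}$ will do.) Thus
\begin{equation}\label{eq:wall}
  u_{pq}t_{pq}\le a_q,\qquad b_p\le u_{pq}t_{pq}+(1-u_{pq})L .
\end{equation}

\emph{Filling the rooms.} Fix a box $p$, and let its room $[A_k,B_k]$ be
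\[
  [0,t_{pq}]\ \text{ for }k=pq,\qquad
  [t_{qp},L]\ \text{ for }k=qp,\qquad
  [0,L]\ \text{ for }k=0 .
\]
By the bounds on the walls, each room lies in $[0,L]$ and has spare length
$r_k=B_k-A_k-lb_p\ge0$. Let $A$, $B$, $r$ be the averages of $A_k$, $B_k$,
$r_k$ with weights $u_k$. By \eqref{eq:wall}, used for both orders, the margins
$a_p-A$ and $B-b_p$ are nonnegative. By \eqref{eq:length}, their sum is at most
$B-A-lb_p=r$. Hence
\[
  a_p=A+\lambda r,\qquad b_p=B-\mu r
  \qquad\text{for some }\lambda,\mu\ge0\text{ with }\lambda+\mu\le1,
\]
where we take $\lambda=\mu=0$ if $r=0$. In state $k$, place box $p$ at
\[
  [\,A_k+\lambda r_k,\ B_k-\mu r_k\,].
\]
This interval lies in its room and has length
$lb_p+(1-\lambda-\mu)r_k\ge lb_p$. Its endpoints average to $a_p$ and $b_p$.

Doing this for both boxes defines points $X_k\in I_0$ with $X=\sum_ku_kX_k$. In
state $pq$, box $p$ lies in $[0,t_{pq}]$ and box $q$ lies in $[t_{pq},L]$, so
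$X_{pq}\in I_{pq}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unary}}\label{app:unary}

\begin{proof}
\emph{Validity.} Fix a direction and let $u$ be binary. System \eqref{eq:one}
implies that $X\in I_0$, and that $X\in I_{pq}$ if $u_{pq}=1$. Conversely,
suppose that $X$ has these two properties, so that \eqref{eq:length} holds. If
$u_{pq}=0$, then \eqref{eq:left}--\eqref{eq:order} follow from $a_q\ge0$ and
$b_p\le L$. If $u_{pq}=1$, they follow from $lb_p\le b_p\le a_q\le L-lb_q$.
So the solution set of \eqref{eq:unary} is $E$, and the relaxation contains
$\conv(E)$.

\emph{Idealness.} Take a point $(X^x,X^y,u)$ of the relaxation, and set
$u^x_0=u^y_{ij}+u^y_{ji}$ and $u^y_0=u^x_{ij}+u^x_{ji}$.
Lemma~\ref{lem:walls} gives $X^s=\sum_ku^s_kX^s_k$ with $X^s_k\in I^s_k$ in
each direction. With $\mathbf e^1,\dots,\mathbf e^4$ the standard unit vectors,
\begin{align*}
  (X^x,X^y,u)={}&u^x_{ij}\,(X^x_{ij},X^y_0,\mathbf e^1)
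                +u^x_{ji}\,(X^x_{ji},X^y_0,\mathbf e^2)\\
              &+u^y_{ij}\,(X^x_0,X^y_{ij},\mathbf e^3)
                +u^y_{ji}\,(X^x_0,X^y_{ji},\mathbf e^4).
\end{align*}
This is a convex combination of four points of $E$. The relaxation therefore
equals $\conv(E)$, and all its extreme points lie in $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:refined}}\label{app:refined}

\begin{proof}
In a fixed direction, write $S=lb_i+lb_j$ and $g_{pq}(X)=a_q-b_p$. Then
\eqref{eq:gap} reads
\begin{equation}\label{eq:gap2}
  g_{pq}(X)\le(L-S)\,u_{pq}-S\,u_{qp}.
\end{equation}

\emph{Validity.} The binary solutions of \eqref{eq:codes} encode the pairs of
states other than $(0,0)$. As shown in Appendix~\ref{app:unary}, system
\eqref{eq:one} in state $k$ says that $X\in I_k$. In state $0$, the two
inequalities \eqref{eq:gap2} cut $I_0$ down to $J_0$. In the other states they
are redundant, because $g_{pq}\le L-S$ on $I_0$ and $g_{pq}\le-S$ on $I_{qp}$.
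So the solution set is $E'$. It remains to show that any point of the
relaxation lies in $\conv(E')$.

\emph{Decomposing one direction.} Fix a direction and put
$u_0=1-u_{ij}-u_{ji}\ge0$. We claim that the decomposition in
Lemma~\ref{lem:walls} can be chosen with $X_0\in J_0$. If $u_0=0$, we may take
both intervals of $X_0$ to be $[0,L]$, so assume that $u_0>0$. The
decompositions form a nonempty compact set. Choose one that minimizes
$\max\{g_{ij}(X_0),g_{ji}(X_0)\}$, and suppose for a contradiction that
$g_{pq}(X_0)>0$ for some order $(p,q)$.

Consider four moves, each of which increases $g_{pq}$: decrease $b_p$, increase
$a_q$, slide box $p$ to the left, or slide box $q$ to the right. At $X_0$ we
have $0\le a_p<b_p<a_q\le b_q\le L$, and in particular $g_{qp}(X_0)<0$. So a
small step in the \emph{reverse} of any move keeps $X_0$ in $I_0$ and lowers
the minimized quantity. It follows that, for $k\ne0$ with $u_k>0$, no move
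keeps $X_k$ in $I_k$. Otherwise we could move $X_k$ by a small $\varepsilon>0$
and move $X_0$ in reverse by $\varepsilon u_k/u_0$, obtaining a better
decomposition.

Since the first two moves are blocked, both boxes have minimum length in such
an $X_k$. Since the slides are blocked, $a_p=0$ and $b_q=L$ if $k=pq$, while
$a_p=b_q$ if $k=qp$. Hence $g_{pq}(X_{pq})=L-S$ if $u_{pq}>0$, and
$g_{pq}(X_{qp})=-S$ if $u_{qp}>0$. By linearity,
\[
  g_{pq}(X)=(L-S)\,u_{pq}-S\,u_{qp}+u_0\,g_{pq}(X_0).
\]
This contradicts \eqref{eq:gap2} and proves the claim.

\emph{Combining the directions.} We now have $X^s=\sum_ku^s_kX^s_k$ with
$X^s_k\in J^s_k$, and \eqref{eq:codes} gives $u^x_0+u^y_0\le1$. Cut $[0,1]$
into three intervals of lengths $u^x_k$, with state $0$ first. Cut it again
into three intervals of lengths $u^y_m$, with state $0$ last. Let $w_{km}$ be
the length of the intersection of interval $k$ of the first partition with
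interval $m$ of the second. Then
\[
  \sum_mw_{km}=u^x_k,\qquad \sum_kw_{km}=u^y_m,\qquad w_{00}=0 .
\]
For $(k,m)\ne(0,0)$, the layout $(X^x_k,X^y_m)$ together with the code of
$(k,m)$ is a point of $E'$. The average of these eight points with weights
$w_{km}$ is $(X^x,X^y,u)$, as required.
\end{proof}

\end{document}
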